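# Infinitely Many Solutions to Nirenberg's Problem at the Critical Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\Omega$ be a smooth bounded domain in $\mathbb R^N$, $N\ge3$, and let $g\in L^\infty(\Omega)\setminus\{0\}$ be nonnegative. We prove that the equation $\Delta u+|u|^{(N+2)/(N-2)}=g$ has infinitely many sign-changing solutions vanishing on $\partial\Omega$. Nothing is assumed about the symmetry or topology of $\Omega$, or about the size of $g$. For $N=6$ this is Nirenberg's equation $\Delta u+u^2=g$, in the first dimension not covered by his two-solution theorem. The solutions come from a minimax for a penalized functional, and the penalizations are then shown to be inactive.

*Keywords:* Critical exponent, Ambrosetti–Prodi problem, Lazer–McKenna conjecture, penalization, moving spheres

*Mathematics Subject Classification:* 35J61, 35B33, 58E05

## 1. Introduction

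Marano and Mosconi [17] asked when a critical point found under a convex constraint is a genuine one. Their guiding example is the problem
$$\Delta u+u^2=g(x)\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega, \tag{1}$$
where $\Omega\subset\mathbb R^N$ is smooth and bounded, $g\ge0$, and $g\not\equiv0$. For $N<6$, Nirenberg [18] had found two solutions, one of them negative, and Chang [4] two critical points on the positive cone. Example 4.1 of [17] shows that a positive solution need not exist.

The restriction $N<6$ makes (1) subcritical. When $N=6$ the negative solution $u_0$ is still there, but the mountain pass argument breaks down. Indeed, $v:=u-u_0$ solves $-\Delta v+2|u_0|v=v^2$. The potential is nonnegative, so the mountain pass level is that of a single bubble and is not attained. To our knowledge, even the existence of a second solution for general $\Omega$ and $g$ has not been established in the literature.

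We treat the critical problem in every dimension $N\ge3$:
$$\Delta u+|u|^p=g(x)\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega,\qquad p:=\frac{N+2}{N-2}. \tag{2}$$
Theorem 5.1 and Corollary 5.2 below show that

*Problem (2) has infinitely many solutions on every smooth bounded domain, for every nonnegative $g\in L^\infty(\Omega)\setminus\{0\}$.*

These solutions change sign, and their positive parts concentrate at $\partial\Omega$. For (1), dimension six is exceptional. Below it the solutions are a priori bounded. Above it there is only one bounded solution when $\Omega$ is star-shaped and $g$ is small; see Remark 5.3.

The Lazer–McKenna conjecture predicts that, when $g=t\phi_1+g_0$ with $\phi_1$ the first Dirichlet eigenfunction, the number of solutions is unbounded as $t\to+\infty$. Dancer and Yan [6] proved it for subcritical powers $|u|^p$. At critical growth, the results we know concern $\lambda u+u_+^p$ with $\lambda>0$ in high dimensions: a second solution in [8], and arbitrarily many for large $t$ in [12, 21]. There the term $\lambda u$ lowers the energy of a bubble, and (2) has no such term. Corollary 5.2 gives infinitely many solutions of (2) for each large $t$, if $g_0$ is bounded.

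For critical equations with a nonnegative potential, Passaseo [19] obtained solutions on arbitrary domains when the potential is suitably concentrated. Chen, Wei and Yan [5] obtained infinitely many in $\mathbb R^N$ under radial symmetry. Rings of bubbles near the boundary of a ball appear in [22].

Our proof has two parts. In Section 3 we penalize the energy in two ways. The source $u_+^p$ is confined to a thin collar of $\partial\Omega$, in the spirit of del Pino and Felmer [9]. In addition, the energy is made to drop once $\int(u-u_0)$ exceeds a small threshold. A minimax over configurations of $k$ bubbles parallel to $\partial\Omega$ then gives a level slightly above $k$ times the energy of one bubble.

That the interaction of many bubbles lowers the energy is the idea of Bahri and Coron [1]. The recent preprint [25] on the critical Neumann problem uses a multi-bubble minimax and tells solutions apart without knowing how much energy is lost in the weak limit. We borrow this point of view. For the Dirichlet problem, however, the family of bubbles can be contracted through the interior of $\Omega$, so the confinement is needed.

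Section 4 shows that both penalizations are inactive. Its main result, Theorem 4.5, determines the energy of a critical point modulo that of a bubble, uniformly in the number of bubbles. The tools are moving spheres, used as in [7, 13], and blow-up analysis in the style of Schoen and Li–Zhu [14].

## 2. Preliminaries

Throughout, $N\ge3$, $\Omega\subset\mathbb R^N$ is a bounded domain with $C^\infty$ boundary, $d(x):=\operatorname{dist}(x,\partial\Omega)$, and
$$n:=N-2,\qquad \sigma:=\frac{p+1}{p}=\frac{2N}{N+2}\in(1,2).$$
We write $\|v\|:=\|\nabla v\|_2$, and $1_A$ for the characteristic function of $A$. Unless otherwise stated, $c,C>0$ depend only on $\Omega$ and on the function $a$ of Section 3.

Let $\Gamma$ be the fundamental solution of $-\Delta$ and $G$ the Green function of $\Omega$. One has [24]
$$c\le\frac{G(x,y)\,|x-y|^{n}}{\min\{1,\ d(x)d(y)|x-y|^{-2}\}}\le C,\qquad 0\le\Gamma(x-y)-G(x,y)\le C\,d(y)^{-n}. \tag{3}$$
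We denote by $G\nu$ the Green potential of $\nu$, and put $\zeta:=G1$ and $[\nu]:=\int_\Omega\nu d\,dx$. Since $cd\le\zeta\le Cd$, the integral $\int G\nu$ is comparable to $[\nu]$ for $\nu\ge0$.

If $w=G\nu$ with $\nu\ge0$ bounded, and $r\le d(x)/2$, then
$$\int_{\Omega\cap B_{8r}(x)}w\le Cr^N\inf_{B_r(x)}w,\qquad w(y)\ge c\,r^nG(y,x)\inf_{B_r(x)}w\quad\forall\,y\in\Omega\setminus B_r(x). \tag{4}$$
The first inequality holds for each $G(\cdot,y')$ by (3), hence for $w$. The second follows from the maximum principle.

The bubbles and their energy are
$$U_{\delta,\xi}(x):=\frac{\alpha\,\delta^{n/2}}{(\delta^2+|x-\xi|^2)^{n/2}},\qquad \alpha:=(Nn)^{n/4},\qquad E:=\frac1N\int_{\mathbb R^N}U_{1,0}^{p+1}.$$
We use three known facts.

**(p₁)** The positive solutions of $-\Delta U=U^p$ in $\mathbb R^N$ are exactly the bubbles [3].

**(p₂)** $\int\nu\,\Gamma*\nu\le(NE)^{-2/N}\|\nu\|_\sigma^2$. Normalized maximizing sequences are precompact in $L^\sigma(\mathbb R^N)$ up to translations and dilations [15, 16].

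**(p₃)** If $V\ge0$ tends to $U_{1,0}$ in $D^{1,2}(\mathbb R^N)$, then $V=U_{\delta,\xi}+\varphi$ with $(\delta,\xi)\to(1,0)$ and $\|\varphi\|\le C\|\Delta V+V^p\|_\sigma$. This follows from the nondegeneracy of the bubbles [2].

Given $z\in\mathbb R^N$ and $\lambda>0$, define
$$x^\lambda:=z+\frac{\lambda^2(x-z)}{|x-z|^2},\qquad f^\lambda(x):=\Big(\frac{\lambda}{|x-z|}\Big)^nf(x^\lambda).$$
For $|x-z|<\lambda$, the inequality $f^\lambda(x)\ge f(x)$ means that $|\cdot-z|^{n/2}f$ is at least as large at $x^\lambda$ as at $x$.

**Lemma 2.1.** *Let $O$ be open, $z\notin\overline O$, $\lambda_1>0$, and $\Sigma_\lambda:=O\cap B_\lambda(z)$. Let $W\in W^{2,2N}(\Omega)$, and let $\psi$ and $\theta\ge0$ be bounded. Suppose that, for every $\lambda\le\lambda_1$:*

1. *$\Sigma_\lambda$ and its image under $x\mapsto x^\lambda$ lie in $\Omega$, and $-\Delta W=\theta\,(W+\psi)_+^p$ on both;*
2. *$\theta(x^\lambda)\ge\theta(x)$ and $\psi^\lambda(x)\ge\psi(x)$ in $\Sigma_\lambda$;*
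3. *$W^\lambda>W$ on $\partial O\cap B_\lambda(z)$.*

*Then $W^\lambda\ge W$ in $\Sigma_\lambda$ for every $\lambda\le\lambda_1$.*

**Proof.** Put $\varphi_\lambda:=W^\lambda-W$. Since $p$ is critical, $-\Delta W^\lambda=\theta(x^\lambda)(W^\lambda+\psi^\lambda)_+^p$. Hence $-\Delta\varphi_\lambda\ge c_\lambda(x)\varphi_\lambda$ in $\Sigma_\lambda$, with $c_\lambda$ uniformly bounded, and $\varphi_\lambda\ge0$ on $\partial\Sigma_\lambda$. The conclusion is trivial for small $\lambda$ and is a closed condition.

Suppose it holds at some $\lambda<\lambda_1$. Every component of $\Sigma_\lambda$ has a boundary point in $\partial O\cap B_\lambda(z)$, so $\varphi_\lambda>0$ by the strong maximum principle. For $\lambda'>\lambda$ close to $\lambda$, the set $\{\varphi_{\lambda'}<0\}$ therefore has small measure. Testing with $(\varphi_{\lambda'})_-$ and using Sobolev's inequality shows that it is empty. □

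## 3. A minimax result for a penalized functional

In Sections 3–4, the function $a\in C^{1,1/2}(\overline\Omega)$ vanishes on $\partial\Omega$ and satisfies $a\ge cd$. It will eventually be $-u_0$. Define
$$h(x,s):=a(x)^p-(a(x)-s_+)_+^p,\qquad H(x,s):=\int_0^sh(x,t)\,dt.$$
The function $h(x,\cdot)$ is nondecreasing, is concave on $[0,+\infty)$, and satisfies $0\le h\le\min\{a^p,\,pa^{p-1}s_+\}$.

Fix small $d_0,M>0$ and put $\Omega_0:=\{x\in\Omega:d(x)<d_0\}$. On $H^1_0(\Omega)$ consider the $C^1$ functional
$$J(v):=\frac12\|v\|^2+\int_\Omega H(x,v)-\frac1{p+1}\int_{\Omega_0}(v-a)_+^{p+1}-K\Big(\int_\Omega v-M\Big)_+^2,$$
where $K:=(1+p\|a\|_\infty^{p-1}\|\zeta\|_\infty)/\int\zeta$. Its critical points solve
$$-\Delta v+h(x,v)=\nu_v+\mu_v,\qquad \nu_v:=1_{\Omega_0}(v-a)_+^p,\qquad\mu_v:=2K\Big(\int_\Omega v-M\Big)_+. \tag{5}$$

**Lemma 3.1.** (i) *Every critical point $v$ of $J$ is nonnegative, lies in $W^{2,s}(\Omega)$ for all $s<\infty$, and satisfies*
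$$\int v\le2M,\qquad c\int v\le[\nu_v]+\mu_v\le C\int v. \tag{6}$$
(ii) *If $J$ has a Palais–Smale sequence at a level $\ell$, then it has a critical point $v$ with $\ell-J(v)\in E\mathbb Z$.*

**Proof.** (i) Testing (5) with $v_-$ gives $v\ge0$, and the regularity follows from the Brezis–Kato lemma. Testing with $\zeta$ gives
$$\int\nu_v\zeta+\mu_v\int\zeta=\int v+\int h\zeta .$$
The right-hand side lies between $\int v$ and $K\int\zeta\cdot\int v$. This yields (6).

(ii) Let $\{v_j\}$ be such a sequence. Testing $J'(v_j)$ with $\zeta$ gives $\mu_{v_j}\int\zeta\le\int v_j+C$, so $\int v_j$ is bounded above. Hence
$$J(v_j)-\tfrac1{p+1}J'(v_j)v_j\ge\tfrac1N\|v_j\|^2-C(1+\|v_j\|),$$
and $\{v_j\}$ is bounded. Along a subsequence, $v_j\rightharpoonup v$ with $v$ critical. By the Brezis–Lieb lemma, $z_j:=v_j-v$ is a weakly null Palais–Smale sequence, at level $\ell-J(v)$, for
$$z\mapsto\frac12\|z\|^2-\frac1{p+1}\int_{\Omega_0}z_+^{p+1}.$$

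Decompose $\{z_j\}$ into concentrating profiles [10, 20]. After a rigid motion, a nonzero profile is a positive finite-energy solution of one of the following problems:

- $-\Delta Z=Z^p$ in $\mathbb R^N$;
- the same equation in a half-space, with zero boundary values;
- $-\Delta Z=1_{\{x_N<0\}}Z^p$ in $\mathbb R^N$.

Multiplying by $\partial_NZ$ excludes the last two. It gives $\partial_NZ=0$ on the boundary in the second case, and $Z=0$ on $\{x_N=0\}$ in the third. So all profiles are bubbles, there are finitely many, and $\int_{\Omega_0}(z_j)_+^{p+1}$ tends to a multiple of $NE$. Since $\|z_j\|^2=\int_{\Omega_0}(z_j)_+^{p+1}+o(1)$, the claim follows. □

We estimate $J$ through the dual energy
$$D(f):=\frac1\sigma\int f^\sigma-\frac12\int f\,Gf,$$
defined on the closed convex cone of nonnegative $f\in L^\sigma(\Omega)$ that vanish outside $\Omega_0$. Young's inequality gives $\frac1{p+1}(v-a)_+^{p+1}\ge f(v-a)-\frac1\sigma f^\sigma$ in $\Omega_0$, with equality for $f=\nu_v$. Since $0\le H\le Cv_+$, we obtain
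$$J(Gf)\le D(f)+C[f], \tag{7}$$
$$J(v)\ge D(\nu_v)+c[\nu_v]+\frac12\|v-G\nu_v\|^2\qquad\text{if }\int v\le M. \tag{8}$$

Let $k$ be a large integer. Put $t:=\Lambda k^{-1/(N-1)}$ and define $\delta_1$ by $\delta_1^{n/2}=t^{n+1}$. The constant $\Lambda$, and the constant $R$ below, will not depend on $k$. For distinct points $\xi_1,\dots,\xi_k$ on the hypersurface $\{d=t\}$, set
$$r_i:=\frac12\min\Big\{t,\ \min_{j\ne i}|\xi_i-\xi_j|\Big\}.$$
Given $\delta_0\in(0,\delta_1)$, let $P$ be the compact space of all $\big(\{(\xi_i,s_i)\}_{i=1}^k,\delta\big)$, with the $k$ pairs *unordered*, such that
$$\tfrac12\le s_i\le2,\qquad R\delta\le r_i,\qquad\delta_0\le\delta\le\delta_1 .$$
Define the continuous map $\gamma_0:P\to H_0^1(\Omega)$ by
$$\gamma_0:=Gf,\qquad f:=\sum_is_if_i,\qquad f_i:=1_{B_{r_i}(\xi_i)}U_{\delta,\xi_i}^p.$$
Let $P_0:=P\cap\{\delta=\delta_0\}$. Let $P_1$ be the part of $P$ where $\delta=\delta_1$, or $R\delta=r_i$ for some $i$, or $s_i\in\{\frac12,2\}$ for some $i$.

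**Lemma 3.2.** *There exist $R,\Lambda$ such that, for all large $k$ and all $\delta_0$,*
$$J\circ\gamma_0\le kE+Ck\,\delta^{n/2}t\le kE+Ct\ \text{ on }P,\qquad J\circ\gamma_0<kE\ \text{ on }P_1.$$

**Proof.** One has $[f_i]\le C\delta^{n/2}t$ and $\int f_i^\sigma\le NE$. By (3),
$$\int f_i\,Gf_i\ge NE-C(\delta/r_i)^N-C(\delta/t)^n.$$
Consequently
$$D(s_if_i)\le E-c(s_i-1)^2+C(\delta/r_i)^N+C(\delta/t)^n.$$

The $f_i$ have disjoint supports, so
$$D(f)=\sum_iD(s_if_i)-\frac12\sum_{i\ne j}s_is_j\int f_i\,Gf_j.$$
If $r_i<t/2$ and $\xi_j$ is a nearest neighbour of $\xi_i$, then (3) gives $\int f_i\,Gf_j\ge c(\delta/r_i)^n$. If $r_i=t/2$, then $(\delta/r_i)^n\le C(\delta/t)^n$. Fix $R$ so large that the terms $(\delta/r_i)^N$ are absorbed. By (7),
$$J\circ\gamma_0\le kE+C_1k\big(\delta^{n/2}t+(\delta/t)^n\big)-2c_1\sum_i\big((\delta/r_i)^n+(s_i-1)^2\big).$$

The balls $B_{r_i}(\xi_i)$ are disjoint and centered on $\{d=t\}$, so $\sum r_i^{N-1}\le C$. Jensen's inequality then gives $\sum r_i^{-n}\ge c\,k\Lambda^nt^{-n}$. For a large fixed $\Lambda$ it follows that
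$$J\circ\gamma_0\le kE+C_1k\big(\delta^{n/2}t-2(\delta/t)^n\big)-c_1\sum_i\big((\delta/r_i)^n+(s_i-1)^2\big).$$
Now $\delta_1^{n/2}t=(\delta_1/t)^n=t^N$, and $kt^N=\Lambda^{N-1}t\to0$. All the assertions follow. □

We next construct a set that links with $\gamma_0$. Until the end of this section, $k$ is fixed, and the constants in the next lemma and in its proof may depend on $k$, $d_0$, $M$.

Choose $k$ charts $y_1,\dots,y_k$ of $\partial\Omega$, with disjoint domains and range $B_4(0)\subset\mathbb R^{N-1}$. Extend them to $\Omega_0$, constant along normals, and put $Q_i(s):=\{x\in\Omega_0:|y_i(x)|<s\}$. Define
$$\Theta(v):=\Big(\int_{Q_i(2)}\nu_v^\sigma-NE,\ \int_{Q_i(2)}y_i\,\nu_v^\sigma\Big)_{i=1}^k\in\mathbb R^{Nk},\qquad \beta_s(v):=\|\nu_v\|_{L^\sigma(\Omega_0\setminus\bigcup_iQ_i(s))},$$
$$\mathcal O:=\Big\{v\in H_0^1(\Omega):\ \beta_1(v)<\vartheta,\ \ [\nu_v]<m_0,\ \ \int v<M\Big\}.$$

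**Lemma 3.3.** *For every small $\vartheta>0$ there exist $m_0,\varepsilon_0>0$ such that $J\ge kE$ on $\overline{\mathcal O}\cap\Theta^{-1}(0)$ and $J\ge kE+\varepsilon_0$ on $\partial\mathcal O\cap\Theta^{-1}(0)$.*

**Proof.** Let $v\in\overline{\mathcal O}\cap\Theta^{-1}(0)$, and write $\nu:=\nu_v$, $m:=[\nu]$. By (p₂),
$$D(f)\ge Y\Big(\int f^\sigma\Big),\qquad Y(\tau):=\frac\tau\sigma-\frac12(NE)^{-2/N}\tau^{1+2/N}.$$
For small $\tau\ge0$ one has $Y(\tau)\ge\tau/2$ and $Y(NE-\tau)\ge E-C\tau^2$.

For $s\in[1,2]$ put $\nu_i:=1_{Q_i(s)}\nu$ and $\nu_0:=\nu-\sum_i\nu_i$. Since $\Theta(v)=0$,
$$D(\nu_0)\ge\tfrac12\beta_s^\sigma,\qquad D(\nu_i)\ge E-C\beta_s^{2\sigma}\quad(1\le i\le k). \tag{9}$$
Let $L:=\lceil|\log m|\rceil$ and $s\in\{1+l/L:1\le l\le L\}$. To estimate the cross terms, split $\nu_i$ into its parts inside and outside $Q_i(s-1/L)$. For the inner part use $G(x,y)\le Cd(x)d(y)|x-y|^{-N}$, and for the outer part use (p₂). This gives
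$$D(\nu)\ge\sum_{i=1}^kD(\nu_i)+\tfrac12\beta_s^\sigma-C\beta_{s-1/L}\beta_s-CL^Nm^2.$$

Suppose first that $\beta_s\ge\frac12\beta_{s-1/L}$ for some admissible $s$. Then $C\beta_{s-1/L}\beta_s\le\frac14\beta_s^\sigma$, because $\sigma<2$ and $\vartheta$ is small. Otherwise $\beta_{2-1/L}\beta_2\le C4^{-L}\le Cm^{4/3}$, and we take $s=2$. In both cases, for a suitable $s$,
$$D(\nu)\ge\sum_{i=1}^kD(\nu_i)+\tfrac14\beta_s^\sigma-Cm^{4/3}\ge kE+\tfrac18\beta_s^\sigma-Cm^{4/3}. \tag{10}$$
By (8), if $m_0$ is small then
$$J(v)\ge kE+cm+\tfrac12\|v-G\nu\|^2.$$
This proves the first assertion. It also proves the second on the part of $\partial\mathcal O$ where $m=m_0$. It proves it where $\int v=M$ too, since $\int G\nu\le Cm_0\le M/2$.

It remains to treat the part where $\beta_1=\vartheta$. If no $m_0,\varepsilon_0$ worked, there would be a sequence as above with $\beta_1=\vartheta$, $m\to0$, and $J(v)\le kE+o(1)$. By (8)–(10), $\beta_s\to0$, $\int\nu_i^\sigma\to NE$, and $D(\nu_i)\to E$. So each $\nu_i$ is a maximizing sequence in (p₂), with bounded support and weak limit zero. Hence $\nu_i^\sigma$ concentrates at a single point. The condition $\Theta=0$ forces $y_i=0$ at that point. Thus $\beta_1\to0$, a contradiction. □

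**Theorem 3.4.** *For every large $k$, the functional $J$ has a critical point $v_k$ such that*
$$J(v_k)\in e_k+E\mathbb Z,\qquad 0<e_k\le Ck^{-1/(N-1)},$$
*with $C$ independent of $k$.*

**Proof.** Apply Lemma 3.3 with $\vartheta^\sigma<2^{-p-1}NE$. By Lemma 3.2, for small $\delta_0$ we have $J\circ\gamma_0\le kE+\varepsilon_0/2$ on $P_0\cup P_1$. Set
$$c_k:=\inf_\gamma\max_PJ\circ\gamma,$$
where $\gamma$ ranges over the continuous maps $P\to H^1_0(\Omega)$ equal to $\gamma_0$ on $P_0\cup P_1$. We claim that, if $\delta_0$ is small, every such $\gamma$ meets $\partial\mathcal O\cap\Theta^{-1}(0)$.

Suppose some $\gamma$ does not. Then the zeros of $\Theta\circ\gamma$ in the open set $\gamma^{-1}(\mathcal O)$ form a compact set. By Lemmas 3.2–3.3 this set avoids $P_1$. Now $P\setminus P_1$ is a manifold of dimension $Nk+1$ with boundary $P_0\setminus P_1$. By cobordism invariance, the mod 2 degree of $\Theta\circ\gamma_0$ on $(P_0\setminus P_1)\cap\gamma_0^{-1}(\mathcal O)$ is zero.

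We compute this degree as $\delta_0\to0$. Since $\gamma_0\le2\sum U_{\delta_0,\xi_i}$, the mass of $\nu_{\gamma_0}^\sigma$ outside the balls $B_{\sqrt{\delta_0}}(\xi_i)$ tends to zero. So, at a zero of $\Theta\circ\gamma_0$, each $Q_i(2)$ lies within $\sqrt{\delta_0}$ of a center, necessarily exactly one. Call it $\xi_i$.

For such configurations the $r_i$ are bounded below, and $\gamma_0-\sum s_iU_{\delta_0,\xi_i}\to0$ in $L^{p+1}(\Omega)$. The condition $\beta_1<\vartheta$ then gives $|y_i(\xi_i)|<3/2$. On the set of configurations with this property, $\Theta\circ\gamma_0$ converges uniformly to
$$\big(NE(s_i^{p+1}-1),\ NE\,s_i^{p+1}y_i(\xi_i)\big)_{i=1}^k.$$
This map has exactly one zero, which is nondegenerate. For small $\delta_0$, the map $\gamma_0$ sends a fixed neighbourhood of that zero into $\mathcal O$. Hence the degree is one, which proves the claim.

Therefore $kE+\varepsilon_0\le c_k\le kE+Ct$, and $c_k>\max_{P_0\cup P_1}J\circ\gamma_0$. The general minimax principle [23, Theorems 2.8–2.9] provides a Palais–Smale sequence at level $c_k$. Lemma 3.1 gives the conclusion, with $e_k:=c_k-kE$. □

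## 4. Critical points of $J$ vs. solutions

Let $v$ be any critical point of $J$. Write $u:=v-a$, $\nu:=\nu_v$, $\mu:=\mu_v$. By (5),
$$u=w-b,\qquad w:=G\nu,\qquad b:=a+Gh(\cdot,v)-\mu\zeta.$$
The function $h(\cdot,v)$ is bounded and has $L^1$ norm at most $CM$, and $\mu\le CM$. So $b\to a$ in $C^{1,1/2}(\overline\Omega)$ as $M\to0$, uniformly in $v$. In particular, for small $M$,
$$cd\le b\le Cd,\qquad|\nabla b|\le C,\qquad\int w\le CM.$$

**Lemma 4.1.** *For every small $d_0$ there exists $M(d_0)\in(0,d_0)$ such that, if $M=M(d_0)$, every critical point satisfies $w\le d_0$ and $u<0$ in $\Omega\setminus\Omega_0$.*

**Proof.** Here $C'$ denotes constants that may depend on $d_0$. The function $w$ is harmonic in $\{d>d_0\}$. So it suffices to prove $w(x_0)\le C'M$ whenever $d(x_0)=d_0$.

Measure lengths in units of $d_0$, and put $L:=10N$. For a unit vector $e$ sufficiently close to $-\nabla d(x_0)$, we apply Lemma 2.1 with
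$$z:=x_0-Le,\quad O:=\{x\in\Omega:d<\tfrac65\},\quad\lambda_1:=L+\tfrac1{10},\quad\theta:=1_{\Omega_0},\quad W:=w+\varepsilon,\quad\psi:=-b-\varepsilon,$$
where $\varepsilon>0$ is chosen below.

Suppose for a moment that $\Omega$ is a half-space and $e=-\nabla d$. For $x\in\overline{\Sigma_\lambda}$, the segment $[x,x^\lambda]$ then lies in $\{0.29\le d\le1.2\}$, and $d$ decreases along it at rate at least $0.98$. By continuity, when $d_0$ is small and $e$ is close to $-\nabla d(x_0)$, these segments lie in $\{\frac14<d<\frac54\}$, and $d$ decreases along them at rate at least $\frac34$. Thus $\theta(x^\lambda)\ge\theta(x)$.

Moreover, on these segments $b$ is $C^1$-close to a positive multiple of $d$. Since $L=10N$, the function $|x-z|^{n/2}(b+\varepsilon)$ decreases along them, provided $M$ and $\varepsilon$ are small in terms of $d_0$. So conditions 1 and 2 hold.

The $C^1$ norm of $w$ on $\{d\ge\frac{11}{10}\}$ is at most $C'M$, and $w\ge0$. Hence $w(x)-w(x^\lambda)\le C'M|x-x^\lambda|$ on $\partial O\cap B_\lambda(z)$. There,
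$$W^\lambda-W\ge-C'M|x-x^\lambda|+\varepsilon\big((\lambda/|x-z|)^n-1\big).$$
This is positive if $\varepsilon$ is a large multiple of $M$, the factor depending only on $d_0$. So condition 3 holds.

Lemma 2.1 gives $W(x_0)\le CW(x_0+se)$ for $0<s<\frac15$. Averaging over $s$ and $e$, we obtain $w(x_0)\le C'(\int w+\varepsilon)\le C'M$. □

From now on $M=M(d_0)$. By Lemma 4.1,
$$-\Delta w=u_+^p=(w-b)_+^p\quad\text{in all of }\Omega.$$

**Lemma 4.2.** *There exists $\Lambda_0$, independent of $d_0$, such that for small $d_0$*
$$\rho(x):=\frac1{d(x)}\inf_{B_{d(x)/2}(x)}w\le\Lambda_0\qquad\forall\,x\in\Omega_0.$$

**Proof.** Let $\phi$ be the Green potential of the characteristic function of a fixed ball compactly contained in $\Omega$. By Hopf's lemma, there is $K_0$, independent of $d_0$, such that $\psi:=K_0\phi-b$ has inner normal derivative at least $1$ on $\partial\Omega$. Put $W:=w-K_0\phi$.

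Let $\Lambda>1$ be a large constant, and suppose $\rho(y_0)>\Lambda$. Since $\rho\le1$ on $\{d=d_0\}$, the inner normal through $y_0$ contains a point $\bar x$ with $\rho(\bar x)=\Lambda$ and $t:=d(\bar x)\in(d(y_0),d_0)$. By (3)–(4), $w\ge c\Lambda d$ in $\Omega\cap B_{25t}(\bar x)$. Fix $\Lambda$ so large that $W>0$ there.

Measure lengths in units of $t$. Choose coordinates in which the foot point of $\bar x$ is $0$ and $\bar x=e_N$. For small $d_0$, the set $\Omega\cap B_{25}(\bar x)$ is close to a portion of $\{x_N>0\}$. Take $z\in B_{1/10}(-e_N)$, $O:=\Omega$, $\lambda_1:=4$, and $\theta:=1$.

The segments $[x,x^\lambda]$ with $x\in\overline{\Sigma_\lambda}$ stay in $B_{25}(\bar x)$, and their directions have $N$-th component at least $\frac15$. So $d$ and $\psi\ge0$ increase along them. Also $W=0<W^\lambda$ on $\partial\Omega\cap B_\lambda(z)$. Thus Lemma 2.1 applies.

For $y\in\Omega\cap B_2(0)$ it gives
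$$W(y)\le CW(y+se),\qquad0<s<1,\quad e=\frac{y-z}{|y-z|}.$$
As $z$ varies, $e$ covers a spherical cap of fixed size. Average over $s$ and $e$, return to the original units, and use (4). We obtain
$$w\le Ct+Ct^{-N}\int_{\Omega\cap B_{4t}(\bar x)}w\le C\Lambda t\qquad\text{in }\Omega\cap B_{2t}(0).$$
In this set $0\le-\Delta w\le(C\Lambda t)^p\le1$. The gradient estimate up to the boundary gives $w(y_0)\le C\Lambda d(y_0)$. Hence $\rho(y_0)\le C\Lambda=:\Lambda_0$. □

For the next two lemmas we consider an arbitrary sequence of values $d_0\to0$, with corresponding critical points. The index is omitted, we pass to subsequences freely, and $A\ll B$ means $A/B\to0$.

We call $(\xi,\delta)$ a *peak* if $\xi\in\Omega_0$, $\delta\ll d(\xi)$, and
$$\delta^{n/2}w(\xi+\delta\,\cdot)\to U_{1,0}\quad\text{in }C^1_{\rm loc}(\mathbb R^N).$$
Maximizing $(\varrho-|y-x|)^{n/2}w(y)$ over $B_\varrho(x)$, rescaling, and using (p₁), one obtains the usual selection principle:

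$(\ast)$ *If $\varrho\le d(x)/2$ and $\varrho^{n/2}w(x)\to\infty$, there is a peak with $\xi\in B_\varrho(x)$ and $\delta\ll\varrho$.*

Given a peak, write $U:=U_{\delta,\xi}$ and $q:=\alpha\delta^{n/2}$. Let $R\to\infty$ be any sequence so slow that $R\delta\ll d(\xi)$ and $\nu=(1+o(1))U^p$ in $B_{R\delta}(\xi)$. Split $w=w'+w''$, where $w':=G(1_{B_{R\delta}(\xi)}\nu)$. Then $w''$ is nonnegative and superharmonic. By (3),
$$w'=(1+o(1))U\quad\text{uniformly in }B_\varrho(\xi),\ \text{ whenever }\varrho\ll d(\xi). \tag{12}$$

**Lemma 4.3.** *There is a constant $K_1$ such that, for every peak and all $\delta\ll\varrho\ll d(\xi)$,*
$$\min_{\partial B_\varrho(\xi)}w''=\inf_{B_\varrho(\xi)}w''\le o(q\varrho^{-n})+K_1d(\xi).$$

**Proof.** Choose $K_1$ so that, with $\psi:=K_1d(\xi)-b$, the function $|x-\xi|^{n/2}\psi$ is radially increasing in $B_{d(\xi)/2}(\xi)$. Put $W:=w-K_1d(\xi)$. If the assertion failed, then for some fixed $\epsilon\in(0,\frac12)$ we would have
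$$W\ge(1-o(1))U+2\epsilon q\varrho^{-n}\quad\text{in }B_\varrho(\xi). \tag{13}$$
We apply Lemma 2.1 with
$$z:=\xi,\quad\theta:=1,\quad\lambda_1:=(1+\epsilon)^{1/n}\delta,\quad O:=\{|x-\xi|>\varrho_0\},\quad\varrho_0:=\lambda_1^2/\varrho\ll\delta.$$
Only condition 3 needs checking. It requires that, for every unit vector $e$ and all $s\in(\varrho_0,\varrho]$,
$$s^{n/2}W(\xi+se)>\varrho_0^{n/2}W(\xi+\varrho_0e)=(1+\epsilon+o(1))\,q\varrho^{-n/2}.$$

If $s\le\delta/2$, this holds because the left-hand side increases in $s$, by $C^1$ convergence. If $s\ge\delta/2$ and $s/\delta$ is bounded, the left-hand side is bounded below by a positive constant, while the right-hand side tends to zero. If $s\gg\delta$, put $y:=(s/\varrho)^{n/2}\le1$. By (13), the left-hand side is at least
$$\big((1-o(1))y^{-1}+2\epsilon y\big)q\varrho^{-n/2}\ge(1+2\epsilon-o(1))\,q\varrho^{-n/2}.$$

Lemma 2.1 therefore applies. In the limit it gives $U_{1,0}^\lambda\ge U_{1,0}$ in $B_\lambda(0)\setminus\{0\}$, with $\lambda=(1+\epsilon)^{1/n}>1$. But $U_{1,0}^\lambda=U_{\lambda^2,0}$, which is smaller than $U_{1,0}$ near the origin. □

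Put $\kappa:=\sqrt{d_0}$. A connected component of $\{w>\kappa\}$ is called *tall* if $w>1$ somewhere in it. Tall components lie in $\Omega_0$, and each critical point has finitely many.

**Lemma 4.4.** *Uniformly over all critical points and all tall components $\omega$,*
$$\int_\omega u_+^{p+1}=NE+o(1)\int_\omega\nu d\,dx\qquad\text{as }d_0\to0.$$

**Proof.** Take any sequence of tall components. Let $\xi$ be a maximum point of $w$ in $\omega$. Define $\delta$ by $w(\xi)=\alpha\delta^{-n/2}$, and put $r:=\operatorname{dist}(\xi,\partial\omega)$.

*Step 1: $(\xi,\delta)$ is a peak.* Since $w\ge\kappa$ in $B_r(\xi)$, (3), (4) and Lemma 4.2 give $\kappa\,(r/d(\xi))^n\le Cd(\xi)\le C\kappa^2$. So $r\ll d(\xi)$.

If $r/\delta$ were bounded, then $-\Delta w\le Cr^{-2}w$ in $B_r(\xi)$. The local maximum principle and (4) would give $1<w(\xi)\le C\kappa$, which is absurd. Thus $\delta\ll r$, and $(\xi,\delta)$ is a peak by (p₁).

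Evaluate $w=w'+w''$ at a point of $\partial B_r(\xi)\cap\partial\omega$, and at a minimum point of $w''$ on $\partial B_r(\xi)$. By (12), Lemma 4.3, and $d(\xi)\ll\kappa$,
$$q\,r^{-n}=(1+o(1))\kappa. \tag{14}$$

*Step 2: the shape of $\omega$.* We claim that $|x-\xi|^{n/2}w(x)$ is bounded in $B_{4r}(\xi)$. Otherwise $(\ast)$ yields a second peak $(\xi_1,\delta_1)$ such that $s:=|\xi_1-\xi|$ satisfies $\delta+\delta_1\ll s\le6r$. Put $q_1:=\alpha\delta_1^{n/2}$, and choose $R$ so that $R(\delta+\delta_1)\ll s$. Each peak then contributes to the function $w''$ of the other. Lemma 4.3, applied to both peaks with $\varrho=s/2$, gives
$$c\,q_1s^{-n}\le o(qs^{-n})+Cd(\xi),\qquad c\,qs^{-n}\le o(q_1s^{-n})+Cd(\xi).$$
Adding, we get $qs^{-n}\le Cd(\xi)\ll\kappa$, contrary to (14).

By the claim, Harnack's inequality holds for $w$ on the spheres $\partial B_s(\xi)$, $s\le3r$, with a uniform constant. Together with (12), (14) and Lemma 4.3, it gives
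$$cU\le w\le CU\quad\text{in }B_{3r}(\xi).$$
In particular $0\le-\Delta w''\le C\kappa^p$ for $r<|x-\xi|<3r$. Harnack's inequality and Lemma 4.3 now give $w''=o(\kappa)$ on $\partial B_{2r}(\xi)$. Hence $w=(2^{-n}+o(1))\kappa<\kappa$ on that sphere, and
$$B_r(\xi)\subset\omega\subset B_{2r}(\xi).$$

*Step 3: the energy.* Put $V:=\Gamma*(1_\omega\nu)$ and $f:=u-V$. Then $V$ is comparable to $U$ in $\mathbb R^N$. Since $b\le Cd_0\ll\kappa$ in $\omega$, the function $u$ is comparable to $U$ in $\omega$. The function $w-V$ is harmonic in $\omega$ and is $O(\kappa)$ on $\partial\omega$. Also $|\nabla b|\le C\le C\kappa/r$. Therefore
$$|f|\le C\kappa,\qquad|f(x)-f(\xi)|\le C\kappa|x-\xi|/r\qquad\text{in }\omega.$$

Rescale so that $(\xi,\delta)=(0,1)$, keeping the same names for functions and sets. Put $\tau:=r/\delta\to\infty$ and $\varepsilon:=\tau^{-n-1}$. By (14), the estimates become
$$|f|\le C\tau^{-n},\qquad|f(x)-f(0)|\le C\varepsilon|x|\qquad\text{in }\omega\subset B_{2\tau}(0). \tag{15}$$
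By dominated convergence, $1_\omega\nu\to U^p$ in $L^\sigma$, so $V\to U$ in $D^{1,2}(\mathbb R^N)$.

The error $\eta:=-\Delta V-V^p$ satisfies
$$\eta=pV^{p-1}f+O(\tau^{-2n}U^{p-2})\ \text{ in }\omega,\qquad\eta=O(U^p)\ \text{ outside }\omega.$$
Since $U^{p-1}$ is comparable to $(1+|x|)^{-4}$, for every $N\ge3$ one has
$$\|\eta\|_\sigma^2+\tau^{-2n}\int_\omega U^{p-1}+\int_{\mathbb R^N\setminus\omega}U^{p+1}\le C\varepsilon,\qquad\int_{\mathbb R^N}|x|\,U^p<\infty. \tag{16}$$
By (p₃), $V=\tilde U+\varphi$, where $\tilde U$ is a bubble tending to $U$ and $\|\varphi\|^2\le C\varepsilon$. Thus
$$\frac12\|V\|^2-\frac1{p+1}\int V^{p+1}=E+O(\varepsilon). \tag{17}$$

Let $Z$ be the derivative of $\tilde U$ with respect to its scale. Then $|Z|\le CU$ and $-\Delta Z=p\tilde U^{p-1}Z$. Consequently
$$\int\eta Z=-\int\big(V^p-\tilde U^p-p\tilde U^{p-1}\varphi\big)Z=O\Big(\int U^{p-1}\varphi^2\Big)=O(\varepsilon).$$
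On the other hand, (15)–(16) give
$$\int\eta Z=f(0)\,p\int_\omega V^{p-1}Z+O(\varepsilon),\qquad p\int_\omega V^{p-1}Z\to\frac n2\int U^p>0.$$
Hence $f(0)=O(\varepsilon)$, and so $\int_\omega U^p|f|=O(\varepsilon)$.

It follows that both $\|V\|^2=\int_\omega u^pV$ and $\int V^{p+1}$ equal $\int_\omega u^{p+1}+O(\varepsilon)$. By (17),
$$\int_\omega u^{p+1}=NE+O(\varepsilon).$$
This integral is scale invariant. In the original variables, (14) gives $\varepsilon\le C\kappa^{1+2/n}\,q\,r\ll q\,d(\xi)$, while $\int_\omega\nu d\,dx\ge c\,q\,d(\xi)$. □

**Theorem 4.5.** *Let $d_0$ be small and $M=M(d_0)$. For every critical point $v$ of $J$ there is an integer $l\ge0$ such that*
$$c\,\big([\nu_v]+M\mu_v\big)\le J(v)-lE\le CM<E.$$

**Proof.** Computing $J(v)-\frac12J'(v)v$ gives
$$J(v)=\frac1N\int u_+^{p+1}+\frac12\int\nu a+\frac12M\mu+\int\Big(H(x,v)-\frac12h(x,v)v\Big).$$
Since $h(x,\cdot)$ is concave on $[0,+\infty)$ and bounded, the last integrand lies between $0$ and $Cv$.

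Let $l$ be the number of tall components. By Lemma 4.4, they contribute $lE+o(1)[\nu]$ to the first term. Outside them $u\le w\le1$, so the rest of the first term lies between $0$ and $\int w\le CM$. Finally, $\int\nu a\ge c[\nu]$ absorbs the error $o(1)[\nu]$. The upper bound follows from (6). □

## 5. Solving Problem (2)

**Theorem 5.1.** *Let $N\ge3$, let $\Omega$ be a smooth bounded domain, and let $g\in L^\infty(\Omega)$. Suppose (2) has a bounded solution $u_0$ with $u_0\le-cd$ for some $c>0$. Then (2) has a sequence of distinct sign-changing solutions $u_j\in H_0^1(\Omega)\cap W^{2,s}(\Omega)$, for all $s<\infty$, such that*
$$u_j\to u_0\ \text{ in }L^1(\Omega)\text{ and locally uniformly in }\Omega,\qquad\max_\Omega u_j\to+\infty.$$

**Proof.** Put $a:=-u_0$. Then $a\in C^{1,1/2}(\overline\Omega)$ and $-\Delta a+a^p=g$. Fix a small $d_0$, let $M=M(d_0)$, and let $v_k$ be given by Theorem 3.4.

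The numbers $e_k$ and $J(v_k)-lE$, with $l$ as in Theorem 4.5, are congruent modulo $E$. For large $k$ both lie in $[0,E)$, so they coincide. Hence
$$[\nu_{v_k}]+M\mu_{v_k}\le Ce_k\to0.$$
By (6), $\int v_k\to0$, and so $\mu_{v_k}=0$ for large $k$. Moreover $v_k\ne0$, because $J(v_k)\notin E\mathbb Z$.

Fix such a $k$, and put $v:=v_k$, $u:=v-a$. Lemma 4.1 gives $\nu_v=u_+^p$ in all of $\Omega$. Since $v\ge0$, we have $h(x,v)=a^p-u_-^p$. Thus (5) becomes
$$-\Delta u=u_+^p+u_-^p-g,$$
that is, $u$ solves (2). Furthermore $0<\int v\le2d_0$. In $\Omega\setminus\Omega_0$ one has $u<0$ and $0\le v\le w\le d_0$.

Letting $d_0\to0$, we obtain solutions $u_j\ne u_0$ that converge to $u_0$ as stated. Along a subsequence they are distinct.

Suppose $\max u_j$ stayed bounded along a subsequence. Then $(u_j)_+^p$ would be bounded and supported in shrinking collars, so $G(u_j)_+^p\to0$ in $C^1(\overline\Omega)$. For large $j$ this gives
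$$u_j-u_0\le G(u_j)_+^p\le a.$$
Hence $(u_j)_+=0$, and so $u_j=u_0$, a contradiction. □

**Corollary 5.2.** *Let $N\ge3$ and let $\Omega$ be a smooth bounded domain. The conclusion of Theorem 5.1 holds in each of the following cases.*

(i) *$g\in L^\infty(\Omega)\setminus\{0\}$ is nonnegative. In particular, Problem (1) has infinitely many solutions for every such $g$ when $N=6$.*

(ii) *$g=t\phi_1+g_0$, where $g_0\in L^\infty(\Omega)$, $\phi_1>0$ is the first Dirichlet eigenfunction, and $t$ is large enough.*

**Proof.** By convex minimization, the problem $-\Delta a+|a|^{p-1}a=g$ has a unique solution $a\in H^1_0(\Omega)$, and $|a|^p\le\|g\|_\infty$.

In case (i), the strong maximum principle and Hopf's lemma give $a\ge cd$. In case (ii), choose $s$ so that $\underline a:=s\phi_1+Gg_0\ge\phi_1$. Since $\underline a^{\,p}\le C\phi_1$, the function $\underline a$ is a subsolution for large $t$. So $a\ge\phi_1\ge cd$.

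In both cases $u_0:=-a$ satisfies the hypothesis of Theorem 5.1. □

**Remark 5.3.** Consider the quadratic problem (1) in any dimension, with $g\ge0$ bounded. Let $-a$ be its negative solution. For any bounded solution $u$, the function $v:=u+a$ solves $-\Delta v+2av=v^2$, and hence is nonnegative.

If $N\le5$, these $v$ are a priori bounded by the blow-up method of [11]. If $N\ge7$ and $\Omega$ is star-shaped, Pohozaev's identity gives
$$\frac{N-6}6\|v\|^2\le C\|a\|_{C^1}\|v\|_2^2\le C\|g\|_\infty\|v\|^2.$$
So $v=0$ when $\|g\|_\infty$ is small. Thus, for (1), the conclusion of Theorem 5.1 holds for all $\Omega$ and all such $g\not\equiv0$ exactly when $N=6$.

**Remark 5.4.** The solutions in Corollary 5.2 cannot be positive in general. If $\Omega$ is star-shaped and $g$ is a positive constant, Pohozaev's identity shows that every solution of (2) satisfies $\int_\Omega u\le0$. So the obstruction in [17, Example 4.1] persists at the critical exponent, although there are infinitely many solutions.

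## References

[1] A. Bahri, J.-M. Coron: On a nonlinear elliptic equation involving the critical Sobolev exponent: the effect of the topology of the domain, Comm. Pure Appl. Math. 41 (1988) 253–294.

[2] G. Bianchi, H. Egnell: A note on the Sobolev inequality, J. Funct. Anal. 100 (1991) 18–24.

[3] L. Caffarelli, B. Gidas, J. Spruck: Asymptotic symmetry and local behavior of semilinear elliptic equations with critical Sobolev growth, Comm. Pure Appl. Math. 42 (1989) 271–297.

[4] K.-C. Chang: On the mountain pass lemma, in: Equadiff 6, Lecture Notes in Math. 1192, Springer, Berlin (1986) 203–208.

[5] W. Chen, J. Wei, S. Yan: Infinitely many solutions for the Schrödinger equations in $\mathbb R^N$ with critical growth, J. Differ. Equations 252 (2012) 2425–2447.

[6] E. N. Dancer, S. Yan: On the superlinear Lazer–McKenna conjecture, J. Differ. Equations 210 (2005) 317–351.

[7] D. G. de Figueiredo, P.-L. Lions, R. D. Nussbaum: A priori estimates and existence of positive solutions of semilinear elliptic equations, J. Math. Pures Appl. 61 (1982) 41–63.

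[8] D. G. de Figueiredo, J. Yang: Critical superlinear Ambrosetti–Prodi problems, Topol. Methods Nonlinear Anal. 14 (1999) 59–80.

[9] M. del Pino, P. Felmer: Local mountain passes for semilinear elliptic problems in unbounded domains, Calc. Var. 4 (1996) 121–137.

[10] P. Gérard: Description du défaut de compacité de l'injection de Sobolev, ESAIM Control Optim. Calc. Var. 3 (1998) 213–233.

[11] B. Gidas, J. Spruck: A priori bounds for positive solutions of nonlinear elliptic equations, Comm. Partial Differential Equations 6 (1981) 883–901.

[12] G. Li, S. Yan, J. Yang: The Lazer–McKenna conjecture for an elliptic problem with critical growth, Calc. Var. 28 (2007) 471–508.

[13] Y. Y. Li, L. Zhang: Liouville-type theorems and Harnack-type inequalities for semilinear elliptic equations, J. Anal. Math. 90 (2003) 27–87.

[14] Y. Y. Li, M. Zhu: Yamabe type equations on three dimensional Riemannian manifolds, Commun. Contemp. Math. 1 (1999) 1–50.

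[15] E. H. Lieb: Sharp constants in the Hardy–Littlewood–Sobolev and related inequalities, Ann. of Math. 118 (1983) 349–374.

[16] P.-L. Lions: The concentration-compactness principle in the calculus of variations. The limit case, Part 2, Rev. Mat. Iberoam. 1(2) (1985) 45–121.

[17] S. A. Marano, S. J. N. Mosconi: Critical points on closed convex sets vs. critical points and applications, J. Convex Analysis 22 (2015) 1107–1124.

[18] L. Nirenberg: Variational methods in nonlinear problems, in: Topics in Calculus of Variations, Lecture Notes in Math. 1365, Springer, Berlin (1989) 100–119.

[19] D. Passaseo: Some sufficient conditions for the existence of positive solutions to the equation $-\Delta u+a(x)u=u^{2^*-1}$ in bounded domains, Ann. Inst. H. Poincaré Anal. Non Linéaire 13 (1996) 185–227.

[20] M. Struwe: A global compactness result for elliptic boundary value problems involving limiting nonlinearities, Math. Z. 187 (1984) 511–517.

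[21] J. Wei, S. Yan: Lazer–McKenna conjecture: the critical case, J. Funct. Anal. 244 (2007) 639–667.

[22] J. Wei, S. Yan: Infinitely many nonradial solutions for the Hénon equation with critical growth, Rev. Mat. Iberoam. 29 (2013) 997–1020.

[23] M. Willem: Minimax Theorems, Birkhäuser, Boston (1996).

[24] Z. Zhao: Green function for Schrödinger operator and conditioned Feynman–Kac gauge, J. Math. Anal. Appl. 116 (1986) 309–334.

[25] Infinitely many positive solutions to the critical Neumann problem by minimax principle, preprint, arXiv:2612.40187.
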